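\documentclass[draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\mb}[1]{{\boldsymbol{#1}}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mr}[1]{\mathrm{#1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{An Elementary Analysis of Compressive\\ Deconvolution with Random Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the recovery of an image that is modulated by random masks, blurred, and subsampled. Bahmani and Romberg showed that the measurement matrix of such a system is a restricted isometry once the number of masks exceeds the sparsity by a logarithmic factor. Their proof rests on a chaining theorem for suprema of chaos processes.

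We prove their theorem at full strength, with explicit constants, in about a page and without quoting any concentration or covering estimate. An identity removes the blurring from the problem. The quadratic form that remains is affine in each coordinate, so a sparse vector can be rounded to an integer vector without reducing its distortion. A scalar moment bound and a count of the integer vectors finish the proof.

We also give a short self-contained proof of their companion bound on the conditioning of least squares, with the original constants.
\end{abstract}

\section{Introduction}\label{sec:Intro}

A random mask imaging system multiplies a scene of $L$ pixels by a pattern of signs, blurs the product, and records it on $N$ sensors. The acquisition is repeated with $K$ independent patterns, and one would like to know how large $K$ must be for stable reconstruction. Bahmani and Romberg \cite{BR} gave two answers. The principal one, their Theorem 2, is that on the order of $S\log L$ masks yield the Restricted Isometry Property (RIP) for $S$-sparse scenes, provided the system is comparably sensitive to all pixels. The other, their Theorem 1, bounds the condition number for unstructured scenes.

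The apparent difficulty in the sparse case is that all the sensors see the same mask, which makes their readings dependent. This dependence need not be analyzed at all. Each sensor is a single-pixel camera \cite{Duarte} pointed at a reweighted copy of the scene, and reweighting preserves sparsity. One property of the masks therefore serves all the sensors, and we verify that property by rounding.

\subsection{Contributions}

\paragraph*{Conditioning of least squares}
We derive \cite[Theorem 1]{BR} from a differential inequality in one real variable. The matrix Chernoff bound is not quoted, and neither Lieb's concavity theorem nor the Golden--Thompson inequality is used.

\paragraph*{Sparse deconvolution}
Our main contribution is a proof of \cite[Theorem 2]{BR} whose only probabilistic tools are Markov's inequality and the union bound. It retains the full range of parameters and the exponentially small failure probability. The RIP of random sign matrices, which is a special case of the theorem, is proved along the way and not assumed.

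\subsection{Background and related work}

The proof of the RIP in \cite{BR} applies the theorem of Krahmer, Mendelson, and Rauhut \cite{KMR} and estimates Talagrand's $\gamma_2$ functional through Dudley's integral. The closest later work we know is that of Chun and Adcock \cite{CA}. Their multi-sensor model contains the present one, and their bounds already have $\log(2L/S)$ in place of $\log L$. They too rely on \cite{KMR}.

The simplest previously available route we know is that of Baraniuk, Davenport, DeVore, and Wakin \cite{BDDW}, which Chun, Li, and Adcock \cite{CLA} follow for mutually independent sensors. It has three ingredients: concentration for a fixed scene, a volumetric net on each support, and an approximation argument that passes from the net to the sphere. For dependent sensors, the Hanson--Wright inequality \cite{RV} can supply the first. Our proof needs less at each point. Concentration is required only for squares of scalar sums of signs, the volume estimate gives way to one binomial coefficient, and there is no approximation error to control.

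The devices that we combine are known. The identity that removes the blurring is the one behind Schur's product theorem \cite{Schur}. Entrywise products of Gram matrices were used by Khanna and Murthy \cite{KM} to study the RIP of Khatri--Rao products, of which our measurement matrix is an example; their deterministic bound assumes the RIP for both factors. Rounding the argument of a quadratic form with zero diagonal is an idea of Bilu and Linial \cite[proof of Lemma 3.3]{BL}, who round randomly to powers of two. Lattice discretizations of the sphere appear in \cite{FO,KL}, and our count of lattice points is the one in Maurey's empirical method \cite{Pisier}. The moment estimate is Khintchine's classical one, and comparison with Gaussian moments was applied to random projections by Achlioptas \cite{Ach}.

For least squares, \cite{BR} invokes Tropp's matrix Chernoff bound \cite{Tropp}, which is proved with Lieb's theorem. The earlier argument of Ahlswede and Winter \cite{AW} uses the Golden--Thompson inequality. We keep their trace exponential method and replace these inputs by a standard estimate for its second derivative (see, e.g., \cite{Nesterov}). Differentiation along one summand at a time also appears in \cite{Tropp26}. For this theorem the saving lies in the proof of the quoted bound, since its application in \cite{BR} is already immediate.

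\subsection{Organization of the paper}
The model is recalled in Section \ref{sec:Setup}. Section \ref{sec:Main} contains the statements and compares them with those of \cite{BR}, and Section \ref{sec:Conclusion} concludes. Appendices \ref{app:LS} and \ref{app:RIP} contain the two proofs and can be read independently.

\subsection{Notation}
We write $\mb{e}_1,\dotsc,\mb{e}_L$ for the standard basis of $\mathbb{R}^L$ and $\mb{D}_{\mb{x}}$ for the diagonal matrix with diagonal $\mb{x}$. For matrices, $\|\cdot\|$ is the operator norm, $\mr{cond}(\cdot)$ is the condition number, and $\preccurlyeq$ is the semidefinite order. A vector is $S$-sparse if at most $S$ of its entries are nonzero, and $\mc{D}_{S,L}$ is the set of $S$-sparse $\mb{x}\in\mathbb{R}^L$ with $\|\mb{x}\|_2=1$. Logarithms are natural.

\section{Problem Setup}\label{sec:Setup}

Let $L\geq2$ and $1\leq S\leq L$ be integers. Blurring and subsampling are described by a deterministic matrix $\mb{G}\in\mathbb{R}^{N\times L}$ with no zero column. The masks $\mb{\phi}_1,\dotsc,\mb{\phi}_K$ are independent and uniform on $\{\pm1\}^L$. A scene $\mb{x}^\star$ produces the error-free data $\mb{y}=\mb{H}\mb{x}^\star$, where
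\[
\mb{H}=\begin{bmatrix}\mb{G}\mb{D}_{\mb{\phi}_1}\\ \vdots\\ \mb{G}\mb{D}_{\mb{\phi}_K}\end{bmatrix}.
\]
As in \cite{BR}, there are two reconstruction problems.
\begin{enumerate}
\item \emph{Generic scenes}: One minimizes $\|\mb{H}\mb{x}-\mb{y}\|_2$. Sensitivity to errors is governed by $\mr{cond}(\mb{H}^{\mr{T}}\mb{H})$.
\item \emph{Sparse scenes}: One solves
\begin{equation}
\min_{\mb{x}}\ \|\mb{x}\|_1\quad\text{subject to}\quad\mb{H}\mb{x}=\mb{y}.\label{eq:l1}
\end{equation}
Here one seeks the RIP for a multiple of $\mb{H}$. A matrix $\mb{A}$ has the RIP of order $S$ with constant $\kappa$ if $\left|\|\mb{A}\mb{x}\|_2^2-1\right|\leq\kappa$ on $\mc{D}_{S,L}$.
\end{enumerate}

\section{Main Results}\label{sec:Main}

Let $\mb{\Theta}$ be the diagonal matrix of the column norms $\|\mb{G}\mb{e}_i\|_2$, and let $\theta_{\min}$ and $\theta_{\max}$ be the least and the greatest of these norms. Following \cite{BR}, put
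\[
\rho:=\|\mb{G}\|,\qquad
\mu:=\frac{\theta_{\max}^2}{\theta_{\min}^2},\qquad
\theta_{\mr{avg}}^2:=\frac{\theta_{\max}^2+\theta_{\min}^2}{2}.
\]

\subsection{Deconvolution by Least Squares}

The first statement is \cite[Theorem 1]{BR}, without the vacuous endpoints $\delta=0$ and $\delta=1$.

\begin{theorem}[Conditioning]\label{thm:LS}
Let $\delta\in(0,1)$ and $\beta>0$. If
\begin{equation}
K\geq\frac{\beta+1}{\log4-1}\,\delta^{-2}\frac{\rho^2}{\theta_{\min}^2}\log L,\label{eq:K-LS}
\end{equation}
then, outside an event of probability at most $2L^{-\beta}$,
\[
\mr{cond}\left(\mb{H}^{\mr{T}}\mb{H}\right)\leq\frac{1+\delta}{1-\delta}\,\mu .
\]
\end{theorem}

\subsection{Sparse Deconvolution by $\ell_1$-Minimization}

The second statement is \cite[Theorem 2]{BR}, with its constants made explicit.

\begin{theorem}[Restricted isometry]\label{thm:RIP}
Let $\delta\in(0,1)$. If
\begin{equation}
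K\geq2^{10}\,\delta^{-2}\mu^2S\log\frac{2eL}{S},\label{eq:K-RIP}
\end{equation}
then, outside an event of probability at most $2e^{-K\delta^2/(512\mu^2)}$, every $\mb{x}\in\mc{D}_{S,L}$ satisfies
\begin{equation}
1-\frac{\mu-1+2\delta}{\mu+1}\leq\frac{\|\mb{H}\mb{x}\|_2^2}{K\theta_{\mr{avg}}^2}\leq1+\frac{\mu-1+2\delta}{\mu+1}.\label{eq:RIP}
\end{equation}
\end{theorem}

\begin{remark}
Since $\log(2eL/S)\leq4\log L$, the hypothesis $K\geq c\,\delta^{-2}\mu^2S\log L$ of \cite{BR} implies \eqref{eq:K-RIP} when the absolute constant is $c=2^{12}$. The failure probability stated there is $2e^{-CK\min\{\delta/(2\mu),\,\delta^2/(2\mu)^2\}}$, which equals ours for $C=1/128$. The conclusion \eqref{eq:RIP} is identical.
\end{remark}

Exact recovery follows in the usual way, as in \cite[Corollary 3]{BR}.

\begin{corollary}
Suppose that $\mu\leq2$, that $2S\leq L$, and that \eqref{eq:K-RIP} holds with $\delta=1/10$ and with $2S$ in place of $S$. Outside an event of probability at most $2e^{-K/(51200\mu^2)}$, the program \eqref{eq:l1} recovers every $S$-sparse scene.
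\end{corollary}
\begin{proof}
Outside such an event, $\mb{H}/(\sqrt{K}\theta_{\mr{avg}})$ has the RIP of order $2S$ with constant $(\mu-4/5)/(\mu+1)\leq2/5$. By Cand\`es \cite{Candes}, the RIP of order $2S$ with a constant below $\sqrt2-1$ implies that $\ell_1$-minimization recovers all $S$-sparse vectors from error-free data.
\end{proof}

\begin{remark}
The proof yields the relative estimate \eqref{eq:relative} on an event defined by the masks alone. That estimate therefore holds for all $\mb{G}$ at once, even if $\mb{G}$ is chosen after the masks are drawn.
\end{remark}

\section{Conclusion}\label{sec:Conclusion}

When $\mb{G}$ is a single row of ones, $\mb{H}$ is a matrix of independent signs, so any proof of Theorem \ref{thm:RIP} must establish the RIP for such matrices. We have seen that this case implies all the others through one identity, and that rounding gives a short proof of it. The argument treats the sensors separately and gains nothing from their number. It thus leaves untouched the question, raised in \cite{BR}, of how far distinct sensors can reduce the number of masks.

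\appendices

\section{Proof of Theorem \ref{thm:LS}}\label{app:LS}

We first bound the effect of one summand on the trace exponential.

\begin{lemma}\label{lem:trace}
If $\mb{Y}$ and $\mb{Z}$ are real symmetric matrices with $\mb{0}\preccurlyeq\mb{Z}\preccurlyeq\mb{I}$, then for every real $t$,
\[
\tr e^{\mb{Y}+t\mb{Z}}\leq\tr e^{\mb{Y}}+(e^t-1)\tr\left(\mb{Z}e^{\mb{Y}}\right).
\]
\end{lemma}
\begin{IEEEproof}
Put $\mb{W}=\mb{Y}+s\mb{Z}$ and $f(s)=\tr e^{\mb{W}}$. Integrating the derivative of $r\mapsto e^{r\mb{A}}e^{(1-r)\mb{B}}$ gives $e^{\mb{A}}-e^{\mb{B}}=\int_0^1e^{r\mb{A}}(\mb{A}-\mb{B})e^{(1-r)\mb{B}}\,\mr{d}r$. Hence $\frac{\mr{d}}{\mr{d}s}e^{\mb{W}}=\int_0^1e^{r\mb{W}}\mb{Z}e^{(1-r)\mb{W}}\,\mr{d}r$ and $f'(s)=\tr(\mb{Z}e^{\mb{W}})$. In an orthonormal eigenbasis of $\mb{W}$, with eigenvalues $w_i$,
\[
f''(s)=\sum_{i,j}Z_{ij}^2\int_0^1e^{rw_j+(1-r)w_i}\,\mr{d}r
\leq\sum_{i,j}Z_{ij}^2\,\frac{e^{w_i}+e^{w_j}}{2}
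=\tr\left(\mb{Z}^2e^{\mb{W}}\right)\leq f'(s),
\]
by convexity of the scalar exponential and $\mb{Z}^2\preccurlyeq\mb{Z}$. Thus $e^{-s}f'(s)$ is nonincreasing. The function $f(s)-e^sf'(0)$ has derivative $e^s\left(e^{-s}f'(s)-f'(0)\right)$, so it is largest at $s=0$. Comparing its values at $t$ and $0$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:LS}]
Scale $\mb{G}$ so that $\rho=1$. The independent matrices $\mb{Z}_k=\mb{D}_{\mb{\phi}_k}\mb{G}^{\mr{T}}\mb{G}\mb{D}_{\mb{\phi}_k}$ satisfy $\mb{0}\preccurlyeq\mb{Z}_k\preccurlyeq\mb{I}$ and $\E\mb{Z}_k=\mb{\Theta}^2$. Their partial sums $\mb{Y}_k$ run from $\mb{Y}_0=\mb{0}$ to $\mb{Y}_K=\mb{H}^{\mr{T}}\mb{H}$.

Let $(\eta,\theta)$ be either $(\delta,\theta_{\max})$ or $(-\delta,\theta_{\min})$, and let $t=\log(1+\eta)$. In both cases $\mb{I}+\eta\mb{\Theta}^2\preccurlyeq e^{\eta\theta^2}\mb{I}$. Lemma \ref{lem:trace} and independence give
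\[
\E\tr e^{t\mb{Y}_k}\leq\E\tr\left((\mb{I}+\eta\mb{\Theta}^2)e^{t\mb{Y}_{k-1}}\right)\leq e^{\eta\theta^2}\,\E\tr e^{t\mb{Y}_{k-1}},
\]
and so $\E\tr e^{t\mb{Y}_K}\leq Le^{K\eta\theta^2}$. Each of the events
\[
\lambda_{\max}(\mb{Y}_K)\geq(1+\delta)K\theta_{\max}^2,\qquad
\lambda_{\min}(\mb{Y}_K)\leq(1-\delta)K\theta_{\min}^2
\]
forces $\tr e^{t\mb{Y}_K}\geq e^{t(1+\eta)K\theta^2}$ for the corresponding pair $(\eta,\theta)$. By Markov's inequality its probability is at most $Le^{-K\theta^2\psi(\eta)}$, where Taylor's formula shows that
\[
\psi(\eta):=(1+\eta)\log(1+\eta)-\eta
=\eta^2\int_0^1\frac{1-r}{1+r\eta}\,\mr{d}r
\geq\delta^2\int_0^1\frac{1-r}{1+r}\,\mr{d}r=(\log4-1)\delta^2.
\]
By \eqref{eq:K-LS}, each event has probability at most $L^{-\beta}$. When neither occurs, the condition number obeys the stated bound.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:RIP}}\label{app:RIP}

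Put $\varepsilon=\delta/\mu$. We show that, with the stated probability,
\begin{equation}
\left|\frac1K\|\mb{H}\mb{x}\|_2^2-\|\mb{\Theta}\mb{x}\|_2^2\right|\leq\varepsilon\|\mb{\Theta}\mb{x}\|_2^2
\qquad\text{for all }\mb{x}\in\mc{D}_{S,L}.\label{eq:relative}
\end{equation}
This places $\|\mb{H}\mb{x}\|_2^2/K$ between $(1-\delta)\theta_{\min}^2$ and $(1+\varepsilon)\theta_{\max}^2=(\mu+\delta)\theta_{\min}^2$. Division by $\theta_{\mr{avg}}^2=(\mu+1)\theta_{\min}^2/2$ then gives \eqref{eq:RIP}.

\begin{IEEEproof}[Proof of \eqref{eq:relative}]
Consider the quadratic form
\[
q(\mb{v}):=\frac1K\sum_{k=1}^K\langle\mb{\phi}_k,\mb{v}\rangle^2-\|\mb{v}\|_2^2 .
\]

\emph{Step 1: Removing the blurring.}
Let $\mb{g}_n^{\mr{T}}$ be the $n$th row of $\mb{G}$. The entries of $\mb{H}\mb{x}$ are the numbers $\langle\mb{\phi}_k,\mb{D}_{\mb{g}_n}\mb{x}\rangle$, and $\sum_n\|\mb{D}_{\mb{g}_n}\mb{x}\|_2^2=\|\mb{\Theta}\mb{x}\|_2^2$. Therefore
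\[
\frac1K\|\mb{H}\mb{x}\|_2^2-\|\mb{\Theta}\mb{x}\|_2^2=\sum_{n=1}^Nq\left(\mb{D}_{\mb{g}_n}\mb{x}\right).
\]
Each $\mb{D}_{\mb{g}_n}\mb{x}$ is $S$-sparse when $\mb{x}$ is. By homogeneity, \eqref{eq:relative} holds as soon as $|q|\leq\varepsilon$ on $\mc{D}_{S,L}$.

\emph{Step 2: Rounding.}
The masks have entries $\pm1$, so the squares $v_i^2$ cancel in $q$, and $q$ is affine in each coordinate. Any one coordinate can thus be replaced by one of its floor and its ceiling without decreasing $|q|$. Given $\mb{v}\in\mc{D}_{S,L}$, do this to the coordinates of $\sqrt S\,\mb{v}$ in turn, and call the result $\mb{z}\in\mathbb{Z}^L$. At most $S$ coordinates move, each by at most one. Since $\|\mb{v}\|_1\leq\sqrt S$, we obtain
\[
S|q(\mb{v})|\leq|q(\mb{z})|,\qquad\|\mb{z}\|_1\leq2S,\qquad\|\mb{z}\|_2\leq2\sqrt S.
\]
It therefore suffices that $|q|\leq\varepsilon/4$ on the following subset of the unit ball, which does not depend on the masks:
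\[
\mc{U}:=\left\{\frac{\mb{z}}{2\sqrt S}\ :\ \mb{z}\in\mathbb{Z}^L,\ \|\mb{z}\|_1\leq2S,\ \|\mb{z}\|_2\leq2\sqrt S\right\}.
\]
Each such $\mb{z}$ is an unordered sum of $2S$ vectors, repetitions allowed, from $\{\mb{0},\pm\mb{e}_1,\dotsc,\pm\mb{e}_L\}$. Using $\binom{a}{b}\leq(ea/b)^b$ and \eqref{eq:K-RIP},
\begin{equation}
|\mc{U}|\leq\binom{2L+2S}{2S}\leq\left(\frac{2eL}{S}\right)^{2S}\leq e^{K\varepsilon^2/512}.\label{eq:count}
\end{equation}

\emph{Step 3: A single vector.}
Fix $\mb{u}\in\mc{U}$ and let $X=\langle\mb{\phi}_1,\mb{u}\rangle$. In the expansion of $\E X^{2p}$, a term $u_{i_1}\dotsm u_{i_{2p}}$ survives only if its $2p$ positions can be split into pairs with equal indices, and it is then nonnegative. The terms compatible with any one pairing add up to $\|\mb{u}\|_2^{2p}\leq1$. Counting the pairings gives
\[
\E X^{2p}\leq1\cdot3\dotsm(2p-1)\leq2^{p-1}p!\qquad(p\geq1).
\]
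For $|t|\leq1/4$ it follows that
\[
\E e^{tX^2}\leq1+t\|\mb{u}\|_2^2+\sum_{p\geq2}2^{p-1}|t|^p
\leq1+t\|\mb{u}\|_2^2+4t^2\leq e^{t\|\mb{u}\|_2^2+4t^2}.
\]
The masks are independent, so $\E e^{tKq(\mb{u})}\leq e^{4Kt^2}$. Markov's inequality with $t=\pm\varepsilon/32$ yields
\[
\mathbb{P}\left(|q(\mb{u})|>\varepsilon/4\right)\leq2e^{-K\varepsilon^2/128+K\varepsilon^2/256}=2e^{-K\varepsilon^2/256}.
\]
By \eqref{eq:count} and the union bound, $|q|\leq\varepsilon/4$ on all of $\mc{U}$ except with probability at most $2e^{-K\varepsilon^2/512}$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{BR} S.~Bahmani and J.~Romberg, ``Compressive deconvolution in random mask imaging,'' arXiv:1412.7890, 2014.

\bibitem{Duarte} M.~F. Duarte, M.~A. Davenport, D.~Takhar, J.~N. Laska, T.~Sun, K.~F. Kelly, and R.~G. Baraniuk, ``Single-pixel imaging via compressive sampling,'' \emph{IEEE Signal Process. Mag.}, vol.~25, no.~2, pp.~83--91, 2008.

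\bibitem{KMR} F.~Krahmer, S.~Mendelson, and H.~Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol.~67, pp.~1877--1904, 2014.

\bibitem{CA} I.~Y. Chun and B.~Adcock, ``Uniform recovery from subgaussian multi-sensor measurements,'' arXiv:1610.05758, 2016.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, pp.~253--263, 2008.

\bibitem{CLA} I.~Y. Chun, C.~Li, and B.~Adcock, ``Sparsity and parallel acquisition: Optimal uniform and nonuniform recovery guarantees,'' arXiv:1603.08050, 2016.

\bibitem{RV} M.~Rudelson and R.~Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, no.~82, 2013.

\bibitem{Schur} I.~Schur, ``Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen,'' \emph{J. Reine Angew. Math.}, vol.~140, pp.~1--28, 1911.

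\bibitem{KM} S.~Khanna and C.~R. Murthy, ``On the restricted isometry of the columnwise Khatri--Rao product,'' arXiv:1709.05789, 2017.

\bibitem{BL} Y.~Bilu and N.~Linial, ``Constructing expander graphs by 2-lifts and discrepancy vs.\ spectral gap,'' arXiv:math/0312022, 2003.

\bibitem{FO} U.~Feige and E.~Ofek, ``Spectral techniques applied to sparse random graphs,'' \emph{Random Structures Algorithms}, vol.~27, pp.~251--275, 2005.

\bibitem{KL} B.~Klartag and G.~V. Livshyts, ``The lower bound for Koldobsky's slicing inequality via random rounding,'' arXiv:1810.06189, 2018.

\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Ach} D.~Achlioptas, ``Database-friendly random projections: Johnson--Lindenstrauss with binary coins,'' \emph{J. Comput. System Sci.}, vol.~66, pp.~671--687, 2003.

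\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.

\bibitem{AW} R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~569--579, 2002.

\bibitem{Nesterov} Y.~Nesterov, ``Smoothing technique and its applications in semidefinite optimization,'' \emph{Math. Program.}, vol.~110, pp.~245--259, 2007.

\bibitem{Tropp26} J.~A. Tropp, ``Comparison theorems for the extreme eigenvalues of a random symmetric matrix,'' arXiv:2603.04365, 2026.

\bibitem{Candes} E.~J. Cand\`es, ``The restricted isometry property and its implications for compressed sensing,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~346, pp.~589--592, 2008.

\end{thebibliography}

\end{document}
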